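# Sparsity and Quantization during Fine-Tuning: Neither Order Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed networks are commonly fine-tuned with the sparsity mask and the quantized weights recomputed at every step. For a fixed tensor, sparsifying before quantizing (S→Q) is known to be optimal, and its advantage over the reverse order (Q→S) disappears as the bit-width grows. We ask whether these two facts survive fine-tuning, and prove that both fail. We analyze straight-through SGD with noise-dominated gradients on a linear layer with $g$ groups of N:M sparse weights. At high precision, both orders learn the same master weights and keep each weight equally often. They differ in how the masks of different groups are correlated, and this difference appears below a critical learning rate proportional to the quantization step. There, Q→S is strictly better on an open set of layers. Moreover, the error of Q→S divided by that of S→Q can approximate any number between $0$ and $g$, on a fixed layer and at every large bit-width.

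## 1 Introduction

N:M sparsity and block-wise quantization are often deployed together, so one of them must come first. Harma et al. (2025) prove that S→Q is the better order for a fixed tensor. Rounding can make two different weights equal, after which pruning may discard the larger one. Such collisions become rare on a fine grid. If the entries of a tensor have distinct magnitudes, the two orders give identical outputs at every sufficiently large bit-width.

Their main experiments, however, involve fine-tuning, and the gap there remains large when quantization alone is harmless. On LLaMA-2-7B, HBFP8 leaves the dense perplexity at 5.12, yet with 2:4 sparsity their S→Q and Q→S recipes reach 9.39 and 14.98. They argue that the fixed-tensor analysis carries over because both recipes produce almost the same master weights.

In this paper, we ask: **during fine-tuning, can a quantizer with negligible error of its own change the error of sparsity, and in which direction?** The answer rests on two observations. **First**, fine-tuning drives competing weights to equal magnitudes, so collisions become typical. **Second**, under Q→S the boundary between two masks is a staircase. On finer grids it approaches the diagonal boundary of S→Q, but its edges keep their directions, and these directions determine which gradient noise moves the mask. We make three contributions:

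- **A Critical Learning Rate.** For every layer, S→Q asymptotically has the error of sparsity alone. So does Q→S when the learning rate is well above a threshold proportional to the quantization step. Below the threshold, we derive a different limit for a class of layers that we call paired.
- **Reversal of the Optimal Order.** Below the threshold, Q→S is strictly better on a broad family of correlated layers. For identity-plus-rank-one covariances we compute the gain, which approaches a factor of two.
- **Non-Orthogonality That Grows with Width.** Q→S can also be worse by a factor arbitrarily close to the number of groups, at every large bit-width. This factor is optimal among paired layers and among all 1:M layers.

## 2 Related work

**Quantization.** Straight-through training (Bengio et al., 2013) makes quantized weights oscillate around their targets (Nagel et al., 2022). Its interpretation as dual averaging (Bai et al., 2019) is behind the convex potential that we use for S→Q. Ichikawa et al. (2025) derive a diffusion limit for quantized regression with isotropic inputs. Eamaz (2026) shows that counting weight flips does not reveal the loss. These works do not compare compression orders.

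**Sparsity.** Zhou et al. (2021) and Hu et al. (2024) document mask oscillation in straight-through N:M training. The keep probabilities in our limit are those of minimum-variance unbiased sparsification (Wangni et al., 2018).

**Order of compression.** The closest work is Harma et al. (2025). Kim et al. (2026) treat more general one-shot methods and argue for applying the weaker one first. The theorems in both papers concern compression of a given model. Zhang et al. (2026) observe that computing masks from ternary weights destabilizes training. We know of no earlier theorem comparing the two orders during training.

**Stationary diffusions.** Product-form stationary laws typically require a matching condition between drift and noise (Harrison and Williams, 1987; O'Connell and Ortmann, 2014). Our mechanism is a failure of such a condition. The proofs use the classical method of identifying limits through generators (Ethier and Kurtz, 1986).

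## 3 Non-orthogonality during fine-tuning

We split $n=gM$ weights into $g$ groups of size $M$ and fix $1\le N<M$. Quantization blocks are unions of groups. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product.

**Definition 3.1 (Compression maps).** The map $s$ keeps the $N$ entries of largest magnitude in each group, breaking ties in favor of the lower index. The map $q$ is HBFP$m$ quantization: in a block with largest magnitude $a$, it rounds to the nearest multiple of $2^{\lceil\log_2a\rceil}\Delta$, where $\Delta=2^{1-m}$. Thus S→Q is $q\circ s$ and Q→S is $s\circ q$.

**Definition 3.2 (Fine-tuning error).** A *layer* consists of a positive definite matrix $H$ and a target $v\in\mathbb R^n$ with more than $N$ nonzero entries in each group. Let $x_k\sim\mathcal N(0,H)$ and $\zeta_k\sim\mathcal N(0,1)$ be independent. Fine-tuning through a map $c$ starts at $w_0=v$ and iterates
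$$w_{k+1}=w_k-\eta\big(\langle c(w_k)-v,x_k\rangle-\sigma\zeta_k\big)x_k .$$
Let $W$ be the iterate at a uniformly random step in $\{0,\dots,t-1\}$, let $\mu\in\{0,1\}^n$ be the mask used there, and let $e=c(W)-v$. The *fine-tuning error* is the mean squared dot-product error
$$\mathcal E(c)=\mathbb E[e^\top He].$$

We call $T=\eta\sigma^2/2$ the *temperature*. Unless stated otherwise, the layer is fixed and limits are taken along any sequence with
$$m\to\infty,\qquad\sigma\to\infty,\qquad T\to0,\qquad\eta t\to\infty.\tag{1}$$
These conditions describe high precision, noisy gradients, a small learning rate, and a long run.

### 3.1 Tensor-level analysis

For each group $i$, let $\tau_i>0$ solve $\sum_j\min(1,|v_j|/\tau_i)=N$, where $j$ runs over the group. For these $j$, put
$$p_j=\min(1,|v_j|/\tau_i),\qquad u_j=\operatorname{sign}(v_j)\max(|v_j|,\tau_i),$$
with $\operatorname{sign}(0)=0$, so that $v=p\odot u$. A weight is *contested* if $0<p_j<1$. All contested weights of group $i$ have $|u_j|=\tau_i$.

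**Theorem 3.3.** *For each $c\in\{s,\ q\circ s,\ s\circ q\}$, we have $W_j\to u_j$ in $L^2$ whenever $v_j\ne0$, and*
$$\mathbb E\mu\to p,\qquad\mathbb E|e-u\odot(\mu-p)|^2\to0.$$
*In particular, $\mathbb E|e|^2\to\sum_ju_j^2p_j(1-p_j)$ in either order. For quantization alone, $\mathcal E(q)\to0$.*

All proofs are in Appendix A. The theorem shows that the order is invisible at the tensor level. The dot-product error, however, also depends on correlations between mask entries.

### 3.2 Dot-product-level analysis

**Theorem 3.4.** *Let $c=s$, or $c=q\circ s$, or $c=s\circ q$ with $T/\Delta\to\infty$. Then $\mu$ converges to a law that depends only on $v$ and under which the groups are independent. Hence $\mathcal E(c)$ has the same limit $\mathcal E_0>0$ in all three cases, and $\mathcal E_0$ depends on $H$ only through its $M\times M$ diagonal blocks.*

Since $\mathcal E(s)+\mathcal E(q)\to\mathcal E_0$, the order S→Q meets the orthogonality threshold of Harma et al. in the limit. Quantizing only after sparse fine-tuning gives the same limit, because $q(s(W))-s(W)\to0$ in $L^2$.

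For Q→S at lower temperatures, we consider layers with one contest per group.

**Definition 3.5 (Paired layer).** Suppose each group $i$ has exactly two contested weights, labeled $i1$ and $i2$ in index order, both with positive targets. Put
$$D_i(w)=w_{i1}-w_{i2},\qquad Z_i(w)=w_{i1}+w_{i2}.$$
The layer is *paired* if the vectors $D(x)$ and $Z(x)$ are uncorrelated for $x\sim\mathcal N(0,H)$, and no block maximum of the $|u_j|$ is a power of two. We write $A$ and $B$ for the covariance matrices of $D(x)$ and $Z(x)$.

The covariance condition says that swapping all pairs at once preserves the law of the contested inputs.

For a paired layer, put $\xi_i(y)=\tau_i(\mathbf 1_{y_i>0}-p_{i1})$. For positive definite $\Sigma$, define
$$F(\Sigma)=\mathbb E[\xi(Y)^\top A\,\xi(Y)],$$
where $Y\in\mathbb R^g$ has the stationary law of the diffusion with generator $\operatorname{tr}(\Sigma\nabla^2)-A\xi(y)\cdot\nabla$.

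**Theorem 3.6.** *For a paired layer, $\mathcal E_0=F(A)=\sum_iA_{ii}v_{i1}v_{i2}$. If $T/\Delta\to0$, every limit point of $\mathcal E(s\circ q)$ is a convex combination of the numbers $F(\Sigma_\chi)$, where*
$$\Sigma_\chi=A+\operatorname{diag}(\chi)\,B\operatorname{diag}(\chi),\qquad\chi\in\{\pm1\}^g.$$
*In particular, $\mathcal E(s\circ q)\to F(A+B)$ if $B$ is diagonal.*

**Source of the additional term.** Under S→Q, the sign of $D_i$ decides the mask. Under Q→S, the mask changes when a single weight crosses a rounding threshold, so the deciding quantity is locally $D_i+Z_i$ or $D_i-Z_i$. The sum $Z_i$ contributes noise but asymptotically no drift. Its contribution to $\Sigma_\chi$ does not involve $\Delta$.

## 4 Consequences for the compression order

### 4.1 Case study 1: Quantizing first is better

**Theorem 4.1.** *Consider a paired layer in which $B$ is a positive multiple of the diagonal part of $A$, and let $T/\Delta\to0$. Then $\mathcal E(s\circ q)/\mathcal E(q\circ s)$ converges to a number $\rho\le1$, with equality if and only if $A$ is diagonal.*

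*If $A=I+\gamma\mathbf 1\mathbf 1^\top$ and $B=\beta I$ with $\beta,\gamma>0$, then*
$$\left|\rho-\frac{1+\beta+\gamma}{(1+\beta)(1+\gamma)}\right|\le C_{\beta,\gamma}\left(\frac{\max_i\tau_i^2}{\sum_iv_{i1}v_{i2}}\right)^{1/4}.$$

For contested targets of comparable sizes, the right side is $O(g^{-1/4})$. When $\beta=1$, the contested inputs have a covariance proportional to identity plus rank one. The wide-layer ratio is then $(2+\gamma)/(2+2\gamma)$, which tends to $1/2$ as $\gamma$ grows.

By Theorem 3.4, the same layers have ratio $1$ when $T/\Delta\to\infty$. The critical learning rate therefore has order $2^{-m}/\sigma^2$. The reversal also persists on an open set of layers, which need not be paired (Remark A.4).

### 4.2 Case study 2: The full range of the gap

**Theorem 4.2.** *Fix $N<M$, $g\ge2$, $\rho\in(0,g)$ and $\delta>0$. There are a paired layer, constants $m_0,\sigma_0$, and numbers $\theta_m>0$ such that*
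$$\left|\frac{\mathcal E(s\circ q)}{\mathcal E(q\circ s)}-\rho\right|<\delta\qquad\text{and}\qquad\left|\frac{\mathcal E(s\circ q)}{\mathcal E(s)+\mathcal E(q)}-\rho\right|<\delta$$
*whenever $m\ge m_0$, $\sigma\ge\sigma_0$, $T\le\theta_m$ and $\eta t\ge1/\theta_m$.*

*Conversely, if $N=1$ or every group has exactly two contested weights, both ratios have limit superior at most $g$ along (1), for every $H$.*

In the construction, every pair settles on the same type of staircase edge. Noise shared by the sums $Z_i$ then flips all masks together. Depending on $A$, their errors reinforce or cancel one another.

## 5 Discussion

During fine-tuning, the merit of S→Q is predictability: its error is asymptotically that of sparsity alone. The error of Q→S can be much smaller or much larger. By Theorem 3.3, neither master-weight histograms nor tensor-level errors can certify that the two orders behave alike. The relevant statistic is the covariance of masks across groups.

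Our results concern a linear layer, constant-step SGD, unquantized activations, and a fixed tie-breaking rule. They measure the error while masks still move. The layers of Theorem 4.2 are ill-conditioned and have targets on the grid, and we do not estimate $m_0$ or $\theta_m$. We therefore do not claim that this mechanism accounts for the perplexities quoted in Section 1. The low-temperature limit of Q→S for general layers remains open.

## 6 Conclusion

The optimality of S→Q for fixed tensors does not extend to fine-tuning. At small learning rates, an arbitrarily accurate quantizer placed before the mask changes the correlations between groups. It can thereby remove almost all of the sparsity error, or multiply it by almost the number of groups.

## References

- Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.
- Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
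- V. Bogachev, N. Krylov, M. Röckner, S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.
- V. Bogachev, M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.* 133, 1995.
- A. Eamaz. What does straight-through SGD converge to? arXiv:2612.41547, 2026.
- S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- S. B. Harma et al. Effective interplay between sparsity and quantization: From theory to practice. ICLR, 2025. arXiv:2405.20935.
- J. M. Harrison, R. J. Williams. Multidimensional reflected Brownian motions having exponential stationary distributions. *Ann. Probab.* 15, 1987.
- Y. Hu, J. Zhu, J. Chen. S-STE: Continuous pruning function for efficient 2:4 sparse pre-training. arXiv:2409.09099, 2024.
- Y. Ichikawa, S. Kashiwamura, A. Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693, 2025.
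- M. Kim et al. Prune-then-quantize or quantize-then-prune? arXiv:2603.18426, 2026.
- M. Nagel et al. Overcoming oscillations in quantization-aware training. ICML, 2022.
- N. O'Connell, J. Ortmann. Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition. *ALEA*, 2014. arXiv:1201.5586.
- J. Wangni, J. Wang, J. Liu, T. Zhang. Gradient sparsification for communication-efficient distributed optimization. NeurIPS, 2018.
- D. Zhang et al. Sparse-BitNet: 1.58-bit LLMs are naturally friendly to semi-structured sparsity. arXiv:2603.05168, 2026.
- A. Zhou et al. Learning N:M fine-grained structured sparse neural networks from scratch. ICLR, 2021.

## Appendix A: Proofs

Unless stated otherwise, constants $C$ depend only on the layer and the sparsity pattern. We take $m$ large, $\sigma\ge1$ and $T$ small. "With high probability" means with probability tending to one.

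### A.1 Stationary laws

Call a bounded Borel vector field $b$ *confining* if it is continuous off finitely many hyperplanes through the origin and $y^\top Kb(y)\ge|y|$ for some positive definite $K$. For such $b$ and positive definite $\Sigma$, we use two published facts.

**(F1)** Exactly one probability measure $\nu=\nu(\Sigma,b)$ satisfies
$$\int\big(\operatorname{tr}(\Sigma\nabla^2\phi)-b\cdot\nabla\phi\big)\,d\nu=0\qquad\text{for all }\phi\in C_c^\infty.\tag{2}$$
See Bogachev et al. (2015, §§2.4 and 4.1), with Lyapunov function $y^\top Ky$.

**(F2)** The measure $\nu$ has a density $\varrho\in W^{1,1}$, and $G=-\nabla\varrho/\varrho$ belongs to the closure $\Gamma$ of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(\nu)$ (Bogachev and Röckner, 1995).

A cutoff extends (2) to smooth $\phi$ with bounded first and second derivatives. Cutoff and mollification show that $\Gamma$ contains the gradient of every Lipschitz function. Integration by parts in (2) gives
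$$\mathbb E_\nu[h^\top\Sigma G]=\mathbb E_\nu[h^\top b]\qquad(h\in\Gamma).\tag{3}$$

We will repeatedly use $\psi_a(z)=\sqrt{a^2+z^2}$. It is convex, $|\psi_a'|\le1$, and $\psi_a''\ge1/(3a)$ on $[-a,a]$.

**Lemma A.1.** *Let $b$ be confining, and let $\Sigma_\chi$ be positive definite and continuous in $\chi\in[-1,1]^g$. Suppose a sequence of random pairs $(Y,\chi)$ satisfies*
$$\mathbb E\big[\operatorname{tr}(\Sigma_\chi\nabla_y^2\phi(Y,\chi))-b(Y)\cdot\nabla_y\phi(Y,\chi)\big]\to0$$
*for every smooth $\phi$ with bounded derivatives of orders one to three. Then the sequence is tight, and under every limit law, $Y$ given $\chi$ has law $\nu(\Sigma_\chi,b)$.*

*Proof.* Let $V=(y^\top Ky)^{1/2}$. Take a smooth nondecreasing $\varphi$ that vanishes on $[0,1]$ and has slope one on $[2,\infty)$. The function $\phi=R\varphi(V/R)$ has Hessian $O(1/R)$ and satisfies $b\cdot\nabla\phi\ge\mathbf 1_{V\ge2R}/C$. Hence $\limsup\mathbb P(V\ge2R)\le C/R$, which proves tightness.

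For a fixed vector $l\ne0$, testing with $\psi_a(l\cdot y)$ gives $\limsup\mathbb P(|l\cdot Y|\le a)\le Ca$. Limit laws therefore give no mass to the discontinuities of $b$, and we may pass to the limit for test functions $\phi_1(y)\phi_2(\chi)$ with $\phi_1\in C_c^\infty$. Using a countable dense family of $\phi_1$, almost every conditional law satisfies (2). Now apply (F1). ∎

### A.2 Proof of Theorem 3.3

In this subsection we include $c=q$ by setting $\mu=p=\mathbf 1$ and $u=v$.

**Lemma A.2.** *Every $w$, with its mask $\mu$, satisfies $|w|\le C|\mu\odot w|$ and*
$$\langle w-u,c(w)-v\rangle\ge\tfrac14\sum_j(p_j+\mu_j)(w_j-u_j)^2-C\Delta.$$

*Proof.* We have $|q(w)-w|\le C\Delta|w|$, and hence $|c(w)-\mu\odot w|\le C\Delta|w|$. The norm $|s(w)|$ is the maximum of $|\mu'\odot w|$ over masks $\mu'$, and is at least $\sqrt{N/M}\,|w|$. Since $\mu$ is a maximizer for $w$ or for $q(w)$,
$$|\mu\odot w|\ge|s(w)|-C\Delta|w|.$$
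This gives the first claim. Next,
$$\langle w-u,\mu\odot w-v\rangle=\tfrac12\sum_j(p_j+\mu_j)(w_j-u_j)^2+\tfrac12\sum_j(\mu_j-p_j)(w_j^2-u_j^2).$$
The vector $p$ is a convex combination of masks, so $\sum_j(\mu_j-p_j)w_j^2\ge-C\Delta|w|^2$. Within group $i$,
$$\sum_j(\mu_j-p_j)u_j^2=\sum_j(\mu_j-p_j)(u_j^2-\tau_i^2)\le0,$$
because each term on the right is nonpositive. The errors total at most $C\Delta(1+|w|^2)$. They are absorbed using $|w|^2\le C+C\sum_j\mu_j(w_j-u_j)^2$. ∎

**Lemma A.3.** *We have $\sup_k\mathbb E|w_k|^2\le C$. Moreover:*

*(a) $\mathbb E\langle W-u,e\rangle\le C(T+1/(\eta t))$.*

*(b) If $|\nabla f|,|\nabla^2f|\le L$, then $|\mathbb E[\nabla f(W)\cdot He]|\le CL(T+1/(\eta t))$.*

*(c) If $|\nabla^jf|\le LT^{1-j}$ for $j=1,2,3$, then*
$$\big|\mathbb E[T\operatorname{tr}(H\nabla^2f(W))-\nabla f(W)\cdot He]\big|\le CL\big(1/\sigma+1/(\eta t)\big).$$

*Proof.* Put $e_k=c(w_k)-v$. The increment of $w_k$ is $a+a'$, where $a=-\eta x_kx_k^\top e_k$ and $a'=\eta\sigma\zeta_kx_k$. Given $w_k$, the mean of $a$ is $-\eta He_k$, while $a'$ is centered with covariance $2\eta TH$. Note that $\eta\le2T$.

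For $V=(w-u)^\top H^{-1}(w-u)$, the conditional mean increment is
$$-2\eta\langle w_k-u,e_k\rangle+O\big(\eta T(1+|w_k|^2)\big).$$
By Lemma A.2, the inner product is at least $|w_k|^2/C-C$. Thus $\mathbb EV_{k+1}\le(1-\eta/C)\mathbb EV_k+C\eta$, which gives the moment bound. Summing the increments gives (a).

In (b), the mean increment of $f$ is $-\eta\,\mathbb E[\nabla f\cdot He_k]+O(L\eta T)$. In (c), the increment is
$$\nabla f\cdot(a+a')+\tfrac12a'^\top\nabla^2f\,a'+O\!\left(\frac{L|a|(|a|+|a'|)}T+\frac{L|a'|^3}{T^2}\right),$$
and the remainder has mean $O(L\eta/\sigma)$. In both cases the mean increments sum to $\mathbb Ef(w_t)-f(w_0)=O(L)$. Divide by $\eta t$. ∎

*Proof of Theorem 3.3.* Lemmas A.2 and A.3(a) give $\mathbb E\sum_j(p_j+\mu_j)(W_j-u_j)^2\to0$. This proves both $L^2$ statements, and also $\mathcal E(q)\to0$. Lemma A.3(b) with linear $f$ gives $\mathbb Ee\to0$, so $\mathbb E\mu_j\to p_j$ when $u_j\ne0$. The other $\mathbb E\mu_j$ tend to zero because $\mu$ and $p$ have the same sum. ∎

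### A.3 Proof of Theorem 3.4

First let $c=s\circ q$ and $T/\Delta\to\infty$. Lemma A.3(c), applied to $\psi_{aT}(w_j\pm w_{j'})$ with $j\ne j'$, gives
$$\limsup\mathbb P(|W_j\pm W_{j'}|\le aT)\le Ca.$$
The masks of $W$ and $q(W)$ can differ only if some $|W_j\pm W_{j'}|\le C\Delta|W|$. Since $W$ is tight, this has vanishing probability. So in all three cases, $\mu$ is with high probability the magnitude mask of $W$.

Let $E$ be the space of vectors supported on contested weights and with zero sum in each group. Let $\Lambda w$ be the orthogonal projection of $u\odot w$ onto $E$, and put $Y=\Lambda W/T$. For $y\in E$ define
$$\Phi(y)=\max_{\mu'}\langle\mu'-p,y\rangle,$$
where $\mu'$ ranges over masks that agree with $p$ on uncontested weights. The point $p$ lies in the relative interior of their convex hull, so $y\cdot\nabla\Phi(y)=\Phi(y)\ge|y|/C$. At ties we choose $\nabla\Phi$ by the tie-breaking rule.

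By Theorem 3.3, with high probability $\mu$ agrees with $p$ on uncontested weights, and $u_jW_j=\tau_i|W_j|$ for the contested weights of each group $i$. Then $\mu-p=\nabla\Phi(Y)$. Hence $e-\Lambda^\top\nabla\Phi(Y)\to0$ in $L^2$.

Apply Lemma A.3(c) to $f(w)=T\phi(\Lambda w/T)$. With $\Sigma=\Lambda H\Lambda^\top$, which is positive definite on $E$, we get
$$\mathbb E\big[\operatorname{tr}(\Sigma\nabla^2\phi(Y))-\Sigma\nabla\Phi(Y)\cdot\nabla\phi(Y)\big]\to0.$$
The field $\Sigma\nabla\Phi$ is confining, with $K$ a multiple of $\Sigma^{-1}$. Integration by parts shows that $\nu(\Sigma,\Sigma\nabla\Phi)$ has density proportional to $e^{-\Phi}$. By Lemma A.1, $Y$ converges to this law, and $\mu$ converges to the corresponding law of $p+\nabla\Phi(Y)$.

The function $\Phi$ is a sum over groups and does not involve $H$. The groups are therefore independent in the limit, and Theorem 3.3 gives the claims about $\mathcal E(c)$. ∎

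### A.4 Proof of Theorem 3.6

The field $A\xi$ is confining, with $K$ a multiple of $A^{-1}$. From now on, $\Phi(y)=y\cdot\xi(y)$, a convex function with gradient $\xi$. For every $\Sigma$, linear test functions in (2) give $\mathbb E\xi=0$, and so $\mathbb E\xi_i^2=v_{i1}v_{i2}$. For $\Sigma=A$, the stationary density is proportional to $e^{-\Phi}$ and is a product. Thus $F(A)=\sum_iA_{ii}v_{i1}v_{i2}$, which equals $\mathcal E_0$ by Theorems 3.3 and 3.4.

Now let $c=s\circ q$ and $T/\Delta\to0$.

**Step 1: Reduction to the pairs.** Put $\hat\xi_i=\tau_i(\mu_{i1}-p_{i1})$. For an independent input $x$, Theorem 3.3 gives $\langle x,e\rangle-D(x)\cdot\hat\xi\to0$ in $L^2$. Therefore $\mathcal E(c)=\mathbb E[\hat\xi^\top A\hat\xi]+o(1)$. Since $D(x)$ and $Z(x)$ are uncorrelated, Lemma A.3(c) for $f=f(D,Z)$ becomes
$$\big|\mathbb E[T\operatorname{tr}(A\nabla_D^2f)+T\operatorname{tr}(B\nabla_Z^2f)-\nabla_Df\cdot A\hat\xi]\big|\le L\omega,\tag{4}$$
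where $\omega\to0$ does not depend on $f$.

**Step 2: The staircase.** With high probability, weights with zero target are pruned, so their magnitudes exceed those of the kept weights in their group by at most $C\Delta|W|$. The block maxima of $W$ thus converge in probability to those of $u$. These are not powers of two, so with high probability group $i$ uses a deterministic step $\Delta_i$, a fixed multiple of $\Delta$.

With high probability, weight $i1$ is kept exactly when its rounded value is at least that of $i2$. The boundary of this region is the staircase with vertices $\Delta_i(k\pm\frac12,k+\frac12)$, $k\in\mathbb Z$. Its equation is
$$D_i+h_i(Z_i)=0,\qquad h_i(z)=\operatorname{dist}\big(z,\Delta_i(2\mathbb Z+1)\big),$$
and $\mu_{i1}=1$ on the positive side. After step zero, the iterates almost surely avoid the boundary itself.

**Step 3: Corners are rarely visited.** Set $\ell=T(T/\Delta+\omega)^{-1/2}$, so that $T/\ell\to0$ and $\ell/\Delta\to0$. Take a smooth $\varphi\ge0$ that is supported in $[-2,2]$ and equals one on $[-1,1]$. Choose $f=f(Z_i)$ with $f'(0)=0$ and
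$$f''(z)=\frac1\ell\sum_{k\in\mathbb Z}\varphi\Big(\frac{z-k\Delta_i}\ell\Big)-\frac1{\Delta_i}\int\varphi.$$
Then $f'$ is periodic and uniformly bounded, and (4) applies with $L=C$. It yields
$$\mathbb P\big(\operatorname{dist}(Z_i,\Delta_i\mathbb Z)\le\ell\big)\le C\frac\ell T\Big(\frac T\Delta+\omega\Big)\to0.$$

**Step 4: The limit.** Let $\tilde h_i$ be the convolution of $h_i$ with a symmetric mollifier supported in $[-\ell,\ell]$. It equals $h_i$ at distance greater than $\ell$ from $\Delta_i\mathbb Z$. Also $|\tilde h_i'|\le1$ and $|\tilde h_i^{(j)}|\le C\ell^{1-j}$ for $1\le j\le4$. Define
$$Y_i=\big(D_i+\tilde h_i(Z_i)\big)/T,\qquad\chi_i=\tilde h_i'(Z_i).$$
By Steps 2 and 3, with high probability $\hat\xi=\xi(Y)$ and $\chi\in\{\pm1\}^g$.

For $\phi$ as in Lemma A.1, the function $f=T\phi(Y,\chi)$ is admissible in (4) with bounded $L$. The chain rule gives
$$\nabla_Df=\nabla_y\phi,\qquad T\nabla_D^2f=\nabla_y^2\phi,\qquad T\nabla_Z^2f=\operatorname{diag}(\chi)\nabla_y^2\phi\operatorname{diag}(\chi)+O(T/\ell).$$
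So Lemma A.1 applies with $b=A\xi$. Along any subsequence on which $(Y,\chi)$ converges in law, $\mathcal E(c)$ converges to the mean of $F(\Sigma_\chi)$ under the limit law. ∎

**Remark A.4 (Perturbed layers).** Suppose the data come from a layer within distance $\epsilon$ of $(H,v)$. The bounds (a)–(c) of Lemma A.3, written with the unperturbed $H,v,u$, acquire only an extra $C\epsilon$ or $CL\epsilon$. The proofs above therefore remain valid along sequences with $\epsilon\to0$. Consequently, if the limiting ratio at $(H,v)$ is less than one, its limit superior is less than one for every layer in some neighborhood. Otherwise a diagonal sequence would give a contradiction.

### A.5 Proof of Theorem 4.1

By Theorems 3.4 and 3.6, $\rho=F/\mathcal E_0$, where $F=F(A+B)$. Expectations below are under the stationary law, with $G$ as in (F2). Since $\xi_i$ depends only on $y_i$ and $\varrho\in W^{1,1}$,
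$$\mathbb E[\xi_iG_j]=-\int\xi_i\,\partial_j\varrho=0\qquad(i\ne j).\tag{5}$$

**The inequality.** Let $A_0$ be the diagonal part of $A$, and write $\Sigma=A+\lambda A_0$ with $\lambda>0$. By (5), we may set
$$J=\mathbb E[G^\top A\xi]=\mathbb E[G^\top A_0\xi].$$
Taking $h=\xi$ in (3) gives $F=(1+\lambda)J$, so $J>0$. Taking $h=G$ and applying Cauchy–Schwarz twice gives
$$J=\mathbb E[G^\top AG]+\lambda\,\mathbb E[G^\top A_0G]\ge\frac{J^2}F+\lambda\frac{J^2}{\mathcal E_0},$$
where we used $\mathbb E[\xi^\top A_0\xi]=\mathcal E_0$. Dividing by $J$ gives $1\ge(1+\lambda\rho)/(1+\lambda)$, that is, $\rho\le1$.

Equality forces $G=\xi/(1+\lambda)$, so $\varrho$ is proportional to $e^{-\Phi/(1+\lambda)}$. This density has exponential tails. We may therefore take $h=\nabla(y_iy_j)$ in (3) and use $\mathbb E[Y_jG_k]=\mathbf 1_{j=k}$. For $i\ne j$ this gives $A_{ij}=(1+\lambda)A_{ij}$, so $A$ is diagonal. Conversely, if $A$ is diagonal then $F=\mathbb E[\xi^\top A_0\xi]=\mathcal E_0$.

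**The formula.** Put $\mathcal V=\sum_iv_{i1}v_{i2}=\mathbb E|\xi|^2$ and $\tau_*=\max_i\tau_i$. Constants now depend only on $\beta$ and $\gamma$. Since $\rho\le1$, we may assume $\tau_*^2\le\mathcal V$.

Multiplying $\Sigma$ by a positive scalar only rescales $Y$. So we may take $\Sigma=I+\alpha\mathbf 1\mathbf 1^\top$ with $\alpha=\gamma/(1+\beta)$. With $S=\sum_i\xi_i$,
$$\Sigma^{-1}A\xi=\xi+\kappa\frac Sg\mathbf 1,\qquad\kappa=\frac{1+g\gamma}{1+g\alpha}-1\in[0,\beta].$$

We approximate this field by a gradient. Let $\xi^0$ be the almost-everywhere gradient of the convex Lipschitz function $y\mapsto\min_a\Phi(y-a\mathbf 1)$. Then $\mathbf 1\cdot\xi^0=0$, and $\xi^0$ is a subgradient of $\Phi$ at $y-a\mathbf 1$ for a minimizing $a$. Each $\xi_i$ is monotone, so the entries of $d=\xi-\xi^0$ are almost everywhere all nonnegative or all nonpositive. They sum to $S$ and are at most $\tau_*$ in magnitude. Thus $|d|^2\le\tau_*|S|$.

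The field $\xi+\kappa d$ belongs to $\Gamma$. It differs from $\Sigma^{-1}A\xi$ by $\kappa(d-\frac Sg\mathbf 1)$, which is orthogonal to $\mathbf 1$ and so has $\Sigma$-norm at most $\kappa|d|$. By (3), $G$ is the orthogonal projection of $\Sigma^{-1}A\xi$ onto $\Gamma$ for the inner product $\mathbb E[h^\top\Sigma h']$. Since $\Sigma\succeq I$, we get $\|G-\xi-\kappa d\|_{L^2}\le\kappa\|d\|_{L^2}$, and hence
$$\|G-\xi\|_{L^2}\le2\beta\sqrt{\tau_*\mathbb E|S|}.$$
Now (3) with $h=\xi$, together with (5), gives
$$\mathcal V+\gamma\,\mathbb ES^2=F=(1+\alpha)\,\mathbb E[\xi\cdot G]=(1+\alpha)\mathcal V+O\big(\sqrt{\mathcal V\tau_*\mathbb E|S|}\big).$$
It follows that $\mathbb ES^2\le C\mathcal V+C\mathcal V^{3/4}(\mathbb ES^2)^{1/4}$, so $\mathbb ES^2\le C\mathcal V$. The error term is therefore $O(\mathcal V^{3/4}\tau_*^{1/2})$. Divide by $\mathcal E_0=(1+\gamma)\mathcal V$. ∎

### A.6 Proof of Theorem 4.2

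**The upper bound.** Let $e^{(i)}$ be $e$ with all groups except $i$ set to zero. By Cauchy–Schwarz, $e^\top He\le g\sum_ie^{(i)\top}He^{(i)}$. Under either hypothesis, the marginals $p$ determine the law of each group's mask. By Theorems 3.3 and 3.4, the expectation of the sum therefore tends to $\mathcal E_0$ in either order.

**The layer.** In each group let the target be
$$\big(\underbrace{\tfrac78,\dots,\tfrac78}_{N-1},\ \tfrac38,\ \tfrac38,\ \underbrace{0,\dots,0}_{M-N-1}\big).$$
Then $\tau_i=\tau=3/4$, which lies in $\Delta\mathbb Z$ for $m\ge3$. Let $D(x)$, $Z(x)$ and the remaining inputs be independent, with respective covariances
$$A=I+\gamma\mathbf 1\mathbf 1^\top,\qquad B=I+\beta\mathbf 1\mathbf 1^\top,\qquad I.$$
Here $\gamma=(\rho-1)/(g-\rho)>-1/g$, and $\beta>0$ will be chosen large. This layer is paired.

**Lemma A.5.** *Let $c=s\circ q$ and fix a sufficiently large $m$. Let $T\to0$ and $\eta t\to\infty$, with arbitrary $\sigma\ge1$. With high probability, for every $i$, we have $\mu_{i1}=1$ if and only if $W_{i1}>\tau-\Delta/2$.*

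*Proof.* The pair $(W,e)$ is bounded in $L^2$. Take any subsequential limit law, and work under it until the last paragraph of the proof. It is carried by the closure of the graph of $c-v$. By Lemma A.3(b) and uniform integrability,
$$\mathbb E[\nabla f(W)\cdot He]=0\tag{6}$$
for every smooth $f$ with bounded first and second derivatives.

*Localization.* If $v_j=0$, then $e_j^2\le2W_je_j$, because rounding never reverses a sign and at most doubles a magnitude. Taking $f=\psi_1(w_j)$ in (6) gives $e_j=0$ almost surely.

Let $\bar w$ be $w-u$ with the zero-target coordinates set to zero, and let $V=\bar w^\top H^{-1}\bar w$. Lemma A.2 gives $\langle\bar W,e\rangle\ge|\bar W|^2/8-C\Delta$, which is positive when $V>C_0\Delta$. Use $f=\varphi(V)$ in (6), for every smooth $\varphi$ with $\varphi'\ge0$ compactly supported in $(C_0\Delta,\infty)$. It follows that $V\le C_0\Delta$ almost surely.

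The limit law is thus carried by an open set $\mathcal O$ of the form
$$|\bar w|<C\sqrt\Delta,\qquad|e_j|<\tfrac14\ \text{ whenever }v_j=0.$$
Consider a point of the graph in $\mathcal O$, with $m$ large. There $|w|\le C|c(w)|\le C$, so rounding errors are $O(\Delta)$. Each group has $N+1$ weights near $3/4$ or $7/8$, so every kept value exceeds $1/2$ in magnitude. Hence the zero-target weights are pruned, every block has step $\Delta$, and exactly one weight of each pair is kept.

Put $r=Z(e)$ and $X_i=D_i(w)+h_i(Z_i(w))$, with $h_i$ as in Appendix A.4. At such a point,
$$r_i\in\Delta\mathbb Z,\qquad|\max(w_{i1},w_{i2})-\tau-r_i|\le\Delta/2,\qquad X_iD_i(e)=|X_i|(\tau+r_i).\tag{7}$$
These relations are closed, so they hold almost surely in the limit. In particular, $|r|\le C\sqrt\Delta$. Since $D(W)$ and $Z(W)$ are bounded, (6) holds for every smooth $f(D,Z)$ and reads
$$\mathbb E\big[\nabla_Df\cdot A\,D(e)+\nabla_Zf\cdot Br\big]=0.\tag{8}$$

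*The pairs lie on the staircase.* In (8), take $f=\frac12X^\top A^{-1}X$ with each $h_i$ mollified, and let the mollification vanish. By (7),
$$\mathbb E\sum_i|X_i|(\tau+r_i)\le C\,\mathbb E[|X||r|]\le C\sqrt\Delta\,\mathbb E|X|.$$
For large $m$ this forces $X=0$. Hence $|D_i(W)|\le\Delta$.

*The pairs lie on one edge.* Put $U_i=Z_i(W)-2\tau+\Delta/2$. Since $Z_i=2\max(W_{i1},W_{i2})-|D_i|$, relation (7) gives $|U_i-2r_i|\le3\Delta/2$. As $r_i\in\Delta\mathbb Z$, we obtain $U_ir_i\ge r_i^2/2$. Taking $f=\frac12U^\top B^{-1}U$ in (8) gives $\mathbb E[U\cdot r]=0$. So $r=0$ almost surely.

Every limit law is therefore carried by the open set $\mathcal O\cap\{|r|<\Delta\}$, and the original pairs $(W,e)$ lie in this set with high probability. There $r=0$ by (7), so the kept weight of each pair rounds to $\tau$. Weight $i1$ is then kept if it rounds to $\tau$ and pruned if it rounds to less. The event $W_{i1}=\tau-\Delta/2$ has probability zero. ∎

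**The limiting error.** Choose $\theta_m\le1/m$ so that the event of Lemma A.5 has probability at least $1-1/m$ whenever $T\le\theta_m$ and $\eta t\ge1/\theta_m$. Let $m,\sigma\to\infty$ subject to these constraints, so that (1) holds. Put
$$Y_i=(D_i+Z_i-2\tau+\Delta)/T.$$
Then $\hat\xi=\xi(Y)$ with high probability. Applying (4) to $T\phi(Y)$ and using Lemma A.1 gives $\mathcal E(s\circ q)\to F(A+B)$. Both denominators in the theorem tend to $\mathcal E_0$. This holds along every such sequence, so both ratios are within $\delta/2$ of $F(A+B)/\mathcal E_0$ once $m\ge m_0$ and $\sigma\ge\sigma_0$.

**Synchronization.** It remains to choose $\beta$. Let $Y\sim\nu(\Sigma,A\xi)$, where $\Sigma=A+B=2I+(\beta+\gamma)\mathbf 1\mathbf 1^\top$ and $\xi_i=\pm\tau/2$. For $i\ne j$, use $\phi=R\psi_R(y_i-y_j)$ in (2). Since $R\psi_R''\le1$ and $R\psi_R'(z)\to z$ as $R\to\infty$, Fatou's lemma gives
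$$\mathbb E[(Y_i-Y_j)(\xi_i-\xi_j)]\le4.$$
Hence $\mathbb E[|Y_i|\mathbf 1_{\xi_i\ne\xi_j}]\le4/\tau<6$. Using $\phi=\psi_a(y_i)$ instead, with $\Sigma_{ii}\ge\beta$, gives
$$\mathbb P(|Y_i|\le a)\le3a(1+g|\gamma|)/\beta.$$
With $a=\sqrt\beta$, these two bounds yield
$$\mathbb P(\xi_i\ne\xi_j)\le(9+3g|\gamma|)/\sqrt\beta.$$
Thus all masks agree with high probability as $\beta\to\infty$, and
$$\frac{F(A+B)}{\mathcal E_0}\longrightarrow\frac{\mathbf 1^\top A\mathbf 1}{\operatorname{tr}A}=\frac{1+g\gamma}{1+\gamma}=\rho.$$
Fix $\beta$ so that the left side is within $\delta/2$ of $\rho$, and then choose $\theta_m$, $m_0$ and $\sigma_0$ as above. ∎
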